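# DIFFERENTIABILITY OF THE MULTIPLICATIVE SCHWARZ METHOD AND THE ORDER OF ITS NEWTON ACCELERATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** One sweep of the nonlinear multiplicative Schwarz method is studied as a map on the energy space. The energy density is measurable in space, and its Hessian in the gradient variable is Lipschitz continuous and lies between $K>0$ and $L$. The equation itself need not be Fréchet differentiable in the energy norm. For regular overlapping subdomains and exact solvers, the sweep is nevertheless proved to have a Hölder continuous derivative, uniformly over quasi-uniform linear finite element meshes. If the decomposition is stable, Newton's method for the fixed point of the sweep converges superlinearly in an energy ball whose radius does not depend on the mesh size. For rectangular subdomains in the plane, every order below $1+\sqrt{K/L}$ holds uniformly in the mesh, and no order above it does for this class of energies. The proof includes a finite element version of Astala's integrability theorem. The additive method is shown to lack this smoothness.

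*Mathematics Subject Classification.* 65N55, 65J15, 35J62.

*Key words and phrases.* Space decomposition, nonlinear preconditioning, mesh independence, higher integrability.

## 1. Introduction

This work examines how smooth a nonlinear Schwarz iteration is. The question comes from two points in the report of Espedal and Tai [12]. They estimate the limiting error reduction of their algorithms under a bound on the third derivative of the energy. They also argue, from computations, that it pays to decompose a nonlinear problem before linearising it.

For an energy $\int\Phi(x,\nabla v)$ in $d$ dimensions and a mesh size $h$, the third derivative is in general of size $h^{-d/2}$ in the energy norm. The neighbourhood given by condition (3.18) of [12] therefore shrinks like $h^{d/2}$. Newton's method has the same defect. The cause is that a superposition operator on $L^2$ is not Fréchet differentiable unless it is affine [1]. We ask whether the decomposition removes the defect: *can a sweep be differentiable in the energy norm, uniformly in $h$, when the equation is not, and how smooth can it be?*

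We consider uniformly convex densities with bounded and Lipschitz Hessian, regular subdomains with overlap $\delta$, and exact solvers. The precise assumptions are in §2. The answers are as follows.

1. The multiplicative sweep has a Hölder continuous derivative, uniformly in $h$ (Theorem 3.1).
2. For a stable decomposition, Newton's method for its fixed point converges superlinearly in an energy ball of radius proportional to $\delta^{d/2}$ (Theorem 4.1).
3. For rectangles in the plane, the supremum of the Hölder exponents valid for the whole class of energies is exactly $\sqrt{K/L}$. The supremum of the mesh independent Newton orders is $1+\sqrt{K/L}$ (Theorems 3.1, 4.1 and 6.1).
4. The derivative of the additive method has, in general, no modulus of continuity independent of $h$ (Example 6.2).

A single subdomain solve is not smooth either, so the gain belongs to the sweep as a whole. Changing the coefficient in one step of a linear sweep produces the product of a forward solution and an adjoint solution. The forward solution has a gradient in some $L^p$, $p>2$, on the subdomains already visited. The adjoint solution has such a gradient on the subdomains still to be visited. Together these subdomains cover the domain.

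Global convergence rates for space decomposition are given by Tai and Xu [21] and by Park [19]. Dryja and Hackbusch [11] identify the local rate with that of the linearised iteration, under differentiability hypotheses on the operator. Applying Newton's method to a Schwarz iteration is the idea behind ASPIN [7], MSPIN [16] and RASPEN [9], see also [8]. The local theory for these methods that we know concerns a fixed discrete system. Mesh independence results for Newton's method, such as [23] and the recent [5], assume a Lipschitz continuous derivative in the underlying norms, which fails here in the energy norm. We know of no earlier result showing that the Schwarz sweep creates the missing smoothness, or measuring how much it creates.

Several ideas are borrowed. Higher integrability is due to Meyers [17], and its use for obtaining differentiability appears in Gröger [14]. Closing a gap between two norms by a smoothing step is familiar from semismooth Newton methods [22]. Finite element estimates for $p$ near 2 are in [4, §8.6]. The optimal range of $p$ for the continuous planar problem is due to Astala [2] and Leonetti and Nesi [15]. In §5 we carry that range over to finite elements, using the div-curl argument of Murat and Tartar [18], Dorronsoro's square function [10] and the approximation method of Caffarelli and Peral [6].

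## 2. Statement of the problem and the algorithms

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded polyhedral domain and let $f\in H^{-1}(\Omega)$. We seek the solution $u$ of

$$\min_{v\in V}F(v),\qquad F(v)=\int_\Omega\Phi(x,\nabla v)\,dx-\langle f,v\rangle. \tag{2.1}$$

The density is measurable in $x$ and $C^2$ in $\xi$, with $\Phi(\cdot,0)\in L^1$ and $\nabla_\xi\Phi(\cdot,0)\in L^2$. Its Hessian in $\xi$ satisfies, for some $0<K<L$ and $M>0$,

$$KI\le\Phi''(x,\xi)\le LI,\qquad|\Phi''(x,\xi)-\Phi''(x,\xi')|\le M|\xi-\xi'|. \tag{2.2}$$

Jumps in $x$ are allowed, so interface problems are included.

The space $V\subset H^1_0(\Omega)$ consists of the continuous piecewise linear functions on a conforming simplicial mesh. Its elements have diameter at most $h$ and volume at least $c_0h^d$. We also allow $V=H_0^1(\Omega)$ and call this the case $h=0$. Functions are extended by zero, $\|v\|=\|\nabla v\|_{L^2}$, and $(\cdot,\cdot)$ is the $L^2$ product. "Supported in" an open set means having compact support there. For a set $G$, we write $G^r=\{x:\operatorname{dist}(x,G)<r\}$.

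Let $\Omega_1,\dots,\Omega_m\subset\Omega$ be open. Each may be the union of all subdomains of one colour. If $h>0$, each is the interior of a union of closed elements. Put $V(D)=V\cap H_0^1(D)$ and $V_i=V(\Omega_i)$. Let $V_0\subset V$ be a coarse space, possibly $\{0\}$. We assume that, for some $\delta>0$:

* **(A1)** There are measurable sets $G_1,\dots,G_m$ covering $\Omega$ with $\Omega\cap G_i^\delta\subset\Omega_i$.
* **(A2)** For $D=\Omega,\Omega_1,\dots,\Omega_m$, we have $|B(x,r)\setminus D|\ge c_0|B(x,r)|$ whenever $x\notin D$ and $r\le\delta$.
* **(A3)** $\|\nabla v\|_{L^\infty}\le c_0^{-1}\delta^{-d/2}\|v\|$ for $v\in V_0$.

The convergence results also use:

* **(A4)** Each $v\in V$ is a sum of $v_i\in V_i$, $0\le i\le m$, with $\sum\|v_i\|^2\le C_1^2\|v\|^2$.

The optimal exponent is obtained under:

* **(R)** $d=2$. The domain $\Omega$ and all components of the $\Omega_i$ are rectangles with sides at least $c_0\delta$. Different components of one $\Omega_i$ are at least $c_0\delta$ apart.

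Constants $c,C$ depend only on $d,m,K,L,c_0$ and on the exponents chosen, unless otherwise stated.

Let $T_iv$ be the minimiser of $F$ over $v+V_i$. The *sweep* is

$$S=T_m\circ\cdots\circ T_1\circ T_0 .$$

It will be shown to be differentiable. Newton's method for $v-Sv=0$ is then the map

$$Nv=v-(I-S'(v))^{-1}(v-Sv).$$

**Algorithm 2.1.** (The multiplicative method of [12].)

Step 1. *Choose $u^0\in V$.*

Step 2. *For $n\ge0$, set $u^{n+1}=Su^n$.*

**Algorithm 2.2.** (Decomposition followed by linearisation.)

Step 1. *Choose $u^0\in V$.*

Step 2. *For $n\ge0$, compute $Su^n$. If $I-S'(u^n)$ is invertible, compute also $Nu^n$.*

Step 3. *Let $u^{n+1}$ be the computed function with the smaller value of $F$.*

Let $\mathcal M$ be the set of measurable symmetric matrix fields $A$ with $KI\le A\le LI$. For $A\in\mathcal M$, define $Q_i^Ae\in e+V_i$ by

$$(A\nabla Q_i^Ae,\nabla\phi)=0\qquad\forall\phi\in V_i .$$

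This is an orthogonal projection in the $A$-energy product, so $\|Q_i^A\|\le\sqrt{L/K}$. Subtracting the equations for $T_iv$ and $T_iw$ gives

$$T_iv-T_iw=Q_i^{\bar A}(v-w),\qquad\bar A=\int_0^1\Phi''\big(x,(1-t)\nabla T_iw+t\nabla T_iv\big)\,dt\in\mathcal M. \tag{2.3}$$

In particular, each $T_i$ is Lipschitz continuous.

**Remark 2.1.**

(1) The two level decomposition used in [12] has square subdomains of size $H$, four colours, and overlap $\delta=cH$ with $c\le1/3$. It satisfies (A1)–(A4) and (R), with $c_0$ and $C_1$ independent of $h$ and $H$.

(2) By (3.2) below, applying $S'(v)$ costs one linear Schwarz sweep.

## 3. The differentiability of the multiplicative algorithm

We begin with the main estimate.

**Theorem 3.1.** *Assume (2.2) and (A1)–(A3).*

(a) *The sweep $S$ is Fréchet differentiable on $V$. There is $\theta\in(0,1)$, depending only on $d,K,L,c_0$, such that*

$$\|S'(v)-S'(w)\|\le C\big(M\delta^{-d/2}\|v-w\|\big)^\theta\qquad\forall v,w\in V. \tag{3.1}$$

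*With $v_i=T_i\cdots T_0v$, the derivative is*

$$S'(v)=Q_m^{A_m}\cdots Q_0^{A_0},\qquad A_i=\Phi''(x,\nabla v_i). \tag{3.2}$$

(b) *If (R) holds, then (3.1) holds for every $0<\theta<\sqrt{K/L}$.*

The proof needs a local integrability estimate. For a ball $B$, we write $\|g\|_{p,B}=(|B|^{-1}\int_B|g|^p)^{1/p}$, and $\lambda B$ is the concentric ball with $\lambda$ times the radius.

**Lemma 3.2.** *There is $p>2$ with the following property. Let $D$ be one of $\Omega,\Omega_1,\dots,\Omega_m$, let $A\in\mathcal M$ and $0<r\le\delta$, and let $G$ be measurable. Suppose that $w\in V(D)$ and $g\in L^2$ satisfy*

$$(A\nabla w,\nabla\phi)=(g,\nabla\phi) \tag{3.3}$$

*for all $\phi\in V(D)$ supported in $G^r$. Then*

$$\|\nabla w\|_{L^p(G)}\le C\big(r^{d/p-d/2}\|w\|+\|g\|_{L^p(G^r)}\big). \tag{3.4}$$

*Under (R), any $2<p<2/(1-\sqrt{K/L})$ may be used.*

*Proof.* It suffices to prove

$$\|\nabla w\|_{p,B_0}\le C\big(\|\nabla w\|_{2,5B_0}+\|g\|_{p,5B_0}\big) \tag{3.5}$$

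for balls $B_0$ centred in $D$, of radius at most $c\delta$, such that (3.3) holds for test functions supported in $5B_0$. Indeed, cover $G\cap D$ by balls of radius $cr$ centred in that set, whose enlargements have bounded overlap. Summing the $p$-th powers of (3.5) and using $\ell^2\subset\ell^p$ gives (3.4).

Here we prove (3.5) for some $p>2$. The range under (R) is Theorem 5.1.

Let $I_h$ be nodal interpolation. If $\eta$ is Lipschitz and $\omega$ is linear on an element $\tau$, then

$$\|\nabla I_h(\eta\omega)-\eta\nabla\omega\|_{L^2(\tau)}\le C\operatorname{Lip}(\eta)\|\omega\|_{L^2(\tau)}. \tag{3.6}$$

To see this, note that at $x\in\tau$ the expression on the left equals $\nabla I_h((\eta-\eta(x))\omega)$, and use the inverse inequality. For $h=0$ we take $I_h$ to be the identity, and the same bound is the product rule.

Put $\sigma=2d/(d+2)$. We claim that, for every $\vartheta>0$ and every ball $B$ with $5B\subset5B_0$,

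$$\|\nabla w\|_{2,B}^2\le\vartheta\|\nabla w\|_{2,5B}^2+C_\vartheta\|\nabla w\|_{\sigma,5B}^2+C_\vartheta\|g\|_{2,5B}^2. \tag{3.7}$$

Let $s$ be the radius of $B$. If $s\le h$, every element meeting $B$ fills a fixed fraction of $2B$. Since $\nabla w$ is constant on elements, (3.7) follows.

If $s>h$, take $0\le\eta\le1$ equal to 1 on $B$ and 0 outside $2B$, with $\operatorname{Lip}(\eta)\le1/s$. Let $\mu$ be the mean of $w$ over $4B$ if $4B\subset D$, and let $\mu=0$ otherwise. The function $\phi=I_h(\eta(w-\mu))$ is admissible in (3.3). By (3.6),

$$\nabla\phi=\eta\nabla w+E,\qquad\|E\|_{L^2}\le Cs^{-1}\|w-\mu\|_{L^2(4B)},$$

and $E$ vanishes outside $4B$. Hence

$$K\int_B|\nabla w|^2\le(g,\eta\nabla w+E)-(A\nabla w,E).$$

If $4B\not\subset D$, then $w$ vanishes on a fixed fraction of $5B$ by (A2). In either case the Sobolev–Poincaré inequality gives

$$s^{-1}\|w-\mu\|_{2,5B}\le C\|\nabla w\|_{\sigma,5B}.$$

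Young's inequality now yields (3.7).

Gehring's lemma, in the form [13, Chap. V, Prop. 1.1], states that (3.7) with $\vartheta$ sufficiently small implies (3.5) for some $p>2$, with $p$ and $C$ determined by $d$ and the constants in (3.7). The ratio 2 used there is obtained from our ratio 5 by covering. ∎

*Proof of Theorem 3.1.* Take $p$ from Lemma 3.2 and put

$$\frac1q=\frac12-\frac1p,\qquad\theta=\frac2q=1-\frac2p .$$

Under (R), this gives every $\theta\in(0,\sqrt{K/L})$. The main step is to show, for arbitrary $A_i,\hat A_i\in\mathcal M$, that

$$\big\|Q_m^{A_m}\cdots Q_0^{A_0}-Q_m^{\hat A_m}\cdots Q_0^{\hat A_0}\big\|\le C\delta^{-d/q}\sum_{i=0}^m\|A_i-\hat A_i\|_{L^q}. \tag{3.8}$$

*Step 1. Forward and adjoint solutions.* Fix $e,y\in V$ of norm one. Define

$$z_{-1}=e,\quad z_i=Q_i^{\hat A_i}z_{i-1},\qquad y_m=y,\quad y_{i-1}=(Q_i^{A_i})^*y_i,$$

where the adjoint refers to $(\nabla\cdot,\nabla\cdot)$. Define $\psi_i\in V_i$ by

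$$(A_i\nabla\psi_i,\nabla\phi)=(\nabla y_i,\nabla\phi)\qquad\forall\phi\in V_i. \tag{3.9}$$

All these functions have norm at most $C$. For $\phi\in V$, testing (3.9) with $\phi-Q_i^{A_i}\phi$ gives

$$(\nabla y_{i-1},\nabla\phi)=(\nabla y_i-A_i\nabla\psi_i,\nabla\phi). \tag{3.10}$$

The right side vanishes for $\phi\in V_i$.

Let $\Delta$ be the difference of the two products in (3.8). Telescoping gives

$$(\nabla\Delta e,\nabla y)=\sum_{i=0}^m(\nabla\chi_i,\nabla y_i),\qquad\chi_i=Q_i^{A_i}z_{i-1}-z_i\in V_i .$$

By (3.9) and the definition of the two projections,

$$(\nabla\chi_i,\nabla y_i)=(A_i\nabla\chi_i,\nabla\psi_i)=-(A_i\nabla z_i,\nabla\psi_i)=\big((\hat A_i-A_i)\nabla z_i,\nabla\psi_i\big). \tag{3.11}$$

*Step 2. Integrability.* Call a function *regular on $G$* if its gradient has $L^p(G)$ norm at most $C\delta^{-d/q}$. Put $r=\delta/(2m)$ and fix $j\ge1$. By (A1), every $\phi\in V$ supported in $G_j^\delta$ belongs to $V_j$.

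Lemma 3.2, with $D=\Omega$ and $g=0$, therefore shows that $z_j$ is regular on $G_j^{\delta-r}$. For $k>j$, the function $z_{k-1}-z_k\in V_k$ satisfies (3.3) with $D=\Omega_k$, coefficient $\hat A_k$ and $g=\hat A_k\nabla z_{k-1}$. So if $z_{k-1}$ is regular on $G_j^s$, then $z_k$ is regular on $G_j^{s-r}$. By induction,

$$z_i\text{ is regular on }G_j\quad\text{for }1\le j\le i. \tag{3.12}$$

For the adjoint solutions we use the lemma also with the coefficient $KI$. By (3.10), $y_{j-1}$ is regular on $G_j^{\delta-r}$. Suppose $1\le k<j$ and $y_k$ is regular on $G_j^s$. Then (3.9) makes $\psi_k$ regular on $G_j^{s-r}$, and (3.10) makes $y_{k-1}$ regular on $G_j^{s-2r}$. The total loss of width is at most $2(m-1)r<\delta$.

Finally, $\psi_0$ is regular on all of $\Omega$, by (A3) and interpolation between $L^2$ and $L^\infty$. Thus

$$\psi_i\text{ is regular on }G_j\quad\text{for }0\le i<j. \tag{3.13}$$

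On each $G_j$, one of the two gradients in (3.11) is bounded by $C\delta^{-d/q}$ in $L^p$, and the other is bounded by $C$ in $L^2$. The sets $G_j$ cover $\Omega$, so Hölder's inequality proves (3.8).

*Step 3. The nonlinear map.* From (2.2),

$$|\Phi''(x,\xi)-\Phi''(x,\xi')|\le\min(L,M|\xi-\xi'|)\le C(M|\xi-\xi'|)^\theta .$$

Let $J(v)$ denote the product in (3.2). Since $\theta q=2$ and the $T_i$ are Lipschitz, the coefficients of $J(v)$ and $J(w)$ differ in $L^q$ by at most $C(M\|v-w\|)^\theta$. As $d/q=d\theta/2$, (3.8) gives (3.1) for $J$.

By (2.3), $Sv-Sw=Q_m^{\bar A_m}\cdots Q_0^{\bar A_0}(v-w)$. The coefficients $\bar A_i$ differ from those of $J(w)$ by the same bound. A second use of (3.8) gives

$$\|Sv-Sw-J(w)(v-w)\|\le C\big(M\delta^{-d/2}\|v-w\|\big)^\theta\|v-w\|. \tag{3.14}$$

Hence $S$ is Fréchet differentiable and $S'=J$. ∎

Two parallel variants have the same smoothness.

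**Corollary 3.3.** *Under the assumptions of Theorem 3.1, estimate (3.1) holds with the same exponents for the following maps.*

(a) *The hybrid map $\frac12(T_0+T_m\cdots T_1)$ of [12, Example 5.5].*

(b) *The restricted map $v\mapsto v_0+\sum_{i=1}^mR_i(T_iv_0-v_0)$, where $v_0=T_0v$. Here $R_i:V_i\to V$ are bounded linear maps with $R_i\phi=0$ whenever $\phi$ vanishes on $G_i$, and $C$ depends also on $\max\|R_i\|$.*

*Proof.* By (3.11) and the regularity of $\psi_0$,

$$\|Q_0^A-Q_0^{\hat A}\|\le C\delta^{-d/q}\|A-\hat A\|_{L^q}.$$

Step 3 then applies to $T_0$. The map $T_m\cdots T_1$ is the sweep with $V_0=\{0\}$. This proves (a).

For (b), it remains to obtain the same bound for $R_i(Q_i^A-Q_i^{\hat A})$. Put $z=Q_i^{\hat A}e$, and define $\psi\in V_i$ by $(A\nabla\psi,\nabla\phi)=(\nabla R_i\phi,\nabla y)$ for $\phi\in V_i$. As in (3.11),

$$\big(\nabla R_i(Q_i^A-Q_i^{\hat A})e,\nabla y\big)=\big((\hat A-A)\nabla z,\nabla\psi\big).$$

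Lemma 3.2 with $g=0$ and $r=\delta/2$ makes $z$ regular on $G_i^{\delta/2}$ and $\psi$ regular on $\Omega\setminus G_i^{\delta/2}$. Hölder's inequality and Step 3 finish the proof. ∎

## 4. The convergence of the two algorithms

Define

$$\|v\|_*^2=(\Phi''(x,\nabla u)\nabla v,\nabla v),\qquad\varepsilon(v)=M\delta^{-d/2}\|v-u\| .$$

By (3.2), $S'(u)$ is the error operator of the linear multiplicative Schwarz method for the problem linearised at $u$. Let $\rho=\|S'(u)\|_*$ be its reduction factor.

**Theorem 4.1.** *Assume (2.2) and (A1)–(A4), and let $\theta$ be as in Theorem 3.1. The following hold with constants that may depend also on $C_1$, but not on $h,\delta,M$ or $f$.*

(a) *We have $\rho\le1-c$. Algorithm 2.1 converges from every $u^0$, and*

$$\|u^{n+1}-u\|_*\le\big(\rho+C\varepsilon(u^n)^\theta\big)\|u^n-u\|_*. \tag{4.1}$$

(b) *If $\varepsilon(v)\le c$, then $Nv$ is defined and*

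$$\varepsilon(Nv)\le C\varepsilon(v)^{1+\theta}. \tag{4.2}$$

(c) *For every $u^0$ and $0<\tau<1/3$, Algorithm 2.2 satisfies $\varepsilon(u^n)\le\tau$ as soon as*

$$n\ge C\big(1+\log(1+\varepsilon(u^0))+\log\log(1/\tau)\big).$$

*Proof.* We first recall the global contraction argument of [12, 21]. Put $v_{-1}=v$ and $d_i=v_i-v_{i-1}$. Since $v_i$ minimises $F$ over $v_{i-1}+V_i$,

$$F(v)-F(Sv)\ge\frac K2\sum_i\|d_i\|^2 .$$

Decompose $\phi=\sum\phi_i$ by (A4). Then

$$\langle F'(Sv),\phi\rangle=\sum_i\langle F'(v_m)-F'(v_i),\phi_i\rangle\le(m+1)LC_1\Big(\sum_i\|d_i\|^2\Big)^{1/2}\|\phi\| .$$

Strong convexity gives $F(Sv)-F(u)\le\|F'(Sv)\|^2/(2K)$. With $\kappa=(m+1)C_1L/K$, we obtain

$$F(Sv)-F(u)\le\rho_0^2\,(F(v)-F(u)),\qquad\rho_0^2=\frac{\kappa^2}{1+\kappa^2}. \tag{4.3}$$

The same inequality for the energy $\frac12\|v\|_*^2$ gives $\rho\le\rho_0$. Estimate (4.1) is (3.14) with $w=u$. This proves (a).

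We have $\|(I-S'(u))^{-1}\|\le\sqrt{L/K}/(1-\rho_0)$. By (3.1), $I-S'(v)$ has a uniformly bounded inverse when $\varepsilon(v)\le c$. Moreover,

$$(I-S'(v))(Nv-u)=Sv-Su-S'(v)(v-u). \tag{4.4}$$

Applying (3.14) to the right side proves (b).

For (c), use $\frac K2\|v-u\|^2\le F(v)-F(u)\le\frac L2\|v-u\|^2$. Step 3 of Algorithm 2.2 and (4.3) give $\varepsilon(u^n)\le C\rho_0^n\varepsilon(u^0)$. Once $\varepsilon(u^n)\le c$, Step 3 and (4.2) give

$$\varepsilon(u^{n+1})\le C_2\,\varepsilon(u^n)^{1+\theta},\qquad C_2\ge1 .$$

After $C(1+\log(1+\varepsilon(u^0)))$ steps, the number $C_2^{1/\theta}\varepsilon(u^n)$ is at most $1/2$. Each further step raises it to at least the power $1+\theta$. ∎

**Remark 4.1.** Part (b) extends to the maps of Corollary 3.3 whenever the corresponding operator $I-S'(u)$ has a bounded inverse. The constants then depend on that bound, which we do not estimate here.

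## 5. The integrability of finite element solutions in the plane

This section completes Lemma 3.2. Put $p_*=2/(1-\sqrt{K/L})$.

**Theorem 5.1.** *Under (R), estimate (3.5) holds for every $2<p<p_*$, with a constant independent of $h$.*

Two known results are used. We write $B_s$ for the disc of radius $s$ about the origin.

**Lemma 5.2** ([2, 15], see also [3]). *Let $A\in\mathcal M$, and let $w\in H^1(B_3)$ solve $\nabla\cdot(A\nabla w)=0$. For $2<q<p_*$,*

$$\|\nabla w\|_{L^q(B_{5/2})}\le C\|\nabla w\|_{L^2(B_3)},$$

*where $C$ depends only on $q$ and $L/K$.*

**Lemma 5.3** (a case of [20, Theorem 4.2.3]). *Let $2<p<q$, and let $U\in L^2(4B_0)$ and $\Gamma\in L^p(4B_0)$ be nonnegative. Suppose that for each disc $B\subset2B_0$ with $|B|\le|B_0|/4$ we have $U\le X+Y$ on $2B$, where*

$$\|Y\|_{q,2B}\le C_3\big(\|U\|_{2,4B}+\|\Gamma\|_{2,4B}\big),\qquad\|X\|_{2,2B}\le\eta\|U\|_{2,4B}+C_3\|\Gamma\|_{2,4B}.$$

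*If $\eta<\eta_0(p,q,C_3)$, then $\|U\|_{p,B_0}\le C(\|U\|_{2,4B_0}+\|\Gamma\|_{p,4B_0})$, with $C$ depending only on $p,q,C_3$.*

A finite element flux is not divergence free, so Lemma 5.2 does not apply to it. We show that, at a suitable multiple of the mesh scale, a discrete solution is close to an exact solution with another coefficient in the same class $\mathcal M$. Write $[g]_\ell(x)=\|g\|_{2,B(x,\ell)}$.

**Lemma 5.4.** *Let $2<q<p_*$, $\Lambda\ge2$, $h>0$ and $\ell=\Lambda^2h\le1/20$. Let $w$ be a finite element function on a mesh covering $B_4$. Suppose $(A\nabla w,\nabla\phi)=0$ for all finite element functions $\phi$ supported in $B_{7/2}$, where $A\in\mathcal M$. Put $\mathcal E=\|\nabla w\|_{L^2(B_{7/2})}$. Then $[\nabla w]_\ell\le X+Y$ on $B_2$, with*

$$\|X\|_{L^2(B_2)}\le C(\log\Lambda)^{-1/4}\mathcal E,\qquad\|Y\|_{L^q(B_2)}\le C\mathcal E,$$

*and $C$ is independent of $\Lambda$.*

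*Proof.* Let $j\ge0$ be a smooth radial function of integral one supported in $B_1$, and put $j_t=t^{-2}j(\cdot/t)$. For $\Lambda h\le t\le\ell$ and $x\in B_3$, define

$$\sigma=A\nabla w,\qquad\bar w=j_t*w,\qquad\bar\sigma=j_t*\sigma,\qquad\kappa=j_t*(\sigma\cdot\nabla w)-\bar\sigma\cdot\nabla\bar w,$$

$$P_x(y)=\bar w(x)+\nabla\bar w(x)\cdot(y-x),\qquad\beta_t(x)=t^{-1}\|w-P_x\|_{2,B(x,2t)} .$$

*Step 1. Choice of the scale.* Subtract its mean over $B_{7/2}$ from $w$, and multiply by a cut-off supported in $B_{7/2}$ and equal to 1 on $B_{3.1}$. The result $W\in H^1(\mathbb R^2)$ has $\|\nabla W\|_{L^2}\le C\mathcal E$ and gives the same $\beta_t$ on $B_3$. For $|y|\le2t$,

$$|e^{iy\cdot\xi}-\hat j(t\xi)(1+iy\cdot\xi)|\le C\min(t^2|\xi|^2,1).$$

Plancherel's theorem therefore gives

$$\int_{\Lambda h}^{\Lambda^2h}\|\beta_t\|_{L^2(B_3)}^2\frac{dt}t\le C\int|\hat W(\xi)|^2\int_0^\infty\min(t^2|\xi|^4,t^{-2})\frac{dt}t\,d\xi\le C\mathcal E^2 .$$

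Fix $t\in[\Lambda h,\Lambda^2h]$ with $\|\beta_t\|_{L^2(B_3)}\le C(\log\Lambda)^{-1/2}\mathcal E$.

*Step 2. Two consequences of the discrete equation.* We have

$$\kappa(x)=\int j_t(x-y)\,\sigma(y)\cdot\nabla(w-P_x)(y)\,dy .$$

Test the equation with $I_h(j_t(x-\cdot)(w-P_x))$. Since $\operatorname{Lip}(j_t)\le Ct^{-3}$, (3.6) gives $|\kappa|\le C[\sigma]_{2t}\,\beta_t$. Hence

$$\|\kappa\|_{L^1(B_3)}\le C(\log\Lambda)^{-1/2}\mathcal E^2. \tag{5.1}$$

Next, for $\phi\in C_0^\infty(B_3)$, put $\bar\phi=j_t*\phi$ and test with $I_h\bar\phi$. The interpolation estimate in $H^2$ gives

$$|(\bar\sigma,\nabla\phi)|=|(\sigma,\nabla(\bar\phi-I_h\bar\phi))|\le C\mathcal E\,h\|D^2\bar\phi\|_{L^2}\le C\Lambda^{-1}\mathcal E\|\nabla\phi\|_{L^2}. \tag{5.2}$$

*Step 3. A new coefficient.* The matrix inequality $(LI-A)(A-KI)\ge0$ implies

$$|\sigma|^2+KL|\nabla w|^2\le(K+L)\,\sigma\cdot\nabla w .$$

Mollify this, apply Jensen's inequality on the left, and complete the square. The result is

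$$\Big|\bar\sigma-\frac{K+L}2\nabla\bar w\Big|^2\le\Big(\frac{L-K}2\Big)^2|\nabla\bar w|^2+(K+L)|\kappa| .$$

Thus $\bar\sigma=\frac{K+L}2\nabla\bar w+b+R$, with $|b|\le\frac{L-K}2|\nabla\bar w|$ and $|R|\le C|\kappa|^{1/2}$. The vector $b$ is the image of $\nabla\bar w$ under a reflection multiplied by a number in $[0,\frac{L-K}2]$, and this symmetric matrix can be chosen measurably. Therefore

$$\bar\sigma=\tilde A\nabla\bar w+R\quad\text{on }B_3,\qquad\tilde A\in\mathcal M. \tag{5.3}$$

Let $\tilde w\in\bar w+H_0^1(B_3)$ solve $\nabla\cdot(\tilde A\nabla\tilde w)=0$. By (5.1)–(5.3) and Lemma 5.2,

$$\|\nabla(\bar w-\tilde w)\|_{L^2(B_3)}\le C(\log\Lambda)^{-1/4}\mathcal E,\qquad\|\nabla\tilde w\|_{L^q(B_{5/2})}\le C\mathcal E. \tag{5.4}$$

*Step 4. Return to $w$.* By (5.3),

$$K\,j_t*|\nabla w|^2\le\bar\sigma\cdot\nabla\bar w+\kappa\le C(|\nabla\bar w|^2+|\kappa|).$$

Since $t\le\ell$, the integral of $|\nabla w|^2$ over $B(x,\ell)$ is at most that of $j_t*|\nabla w|^2$ over $B(x,2\ell)$. So on $B_2$,

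$$[\nabla w]_\ell\le C\big([\nabla(\bar w-\tilde w)]_{2\ell}+[|\kappa|^{1/2}]_{2\ell}\big)+C[\nabla\tilde w]_{2\ell}.$$

Let $X$ be the first term on the right and $Y$ the second. Their bounds follow from (5.1), (5.4) and Jensen's inequality. ∎

*Proof of Theorem 5.1.* Fix $q\in(p,p_*)$. First let $h>0$, and put $\ell=\Lambda^2h$ with $\Lambda$ to be chosen. Let $s\le c_0\delta/20$ be the radius of $B_0$. If $s\le100\ell$, then (3.5) is an inverse inequality, with a constant depending on $\Lambda$. So assume $s>100\ell$.

By (R), the disc $6B_0$ meets only one component of $D$, and no two parallel sides of it. Reflect the mesh, $A$ and $g$ in the sides that it meets, and extend $w$ oddly. The reflected coefficient belongs to $\mathcal M$. Only the part of a test function that is odd in these sides contributes to the reflected equation. That part restricts to a member of $V(D)$ supported in $5B_0$, because the centre of $B_0$ lies in $D$. We may therefore assume that (3.3) holds for all finite element functions supported in $5B_0$.

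Apply Lemma 5.3 to $U=[\nabla w]_\ell$ and $\Gamma=[g]_\ell$. Let $B$ be a disc as in that lemma, with radius $r$.

Suppose $r\le20\ell$. Put $r'=\min(r,\ell)$. For $y\in B(x,\ell)$, the set $B(y,\ell)\cap B(x,r')$ contains a disc of radius $r'/2$. Fubini's theorem gives

$$U(x)\le C\|U\|_{2,B(x,r')}\le C\|U\|_{2,4B}\qquad\text{for }x\in2B .$$

Take $X=0$ and $Y=U$.

Suppose $r>20\ell$. Rescale so that $B=B_1$. By Fubini's theorem,

$$\|\nabla w\|_{L^2(B_{7/2})}\le\|U\|_{L^2(B_4)},\qquad\|g\|_{L^2(B_{7/2})}\le\|\Gamma\|_{L^2(B_4)}.$$

Let $w_1$ solve (3.3) in the space of finite element functions supported in $B_{7/2}$. Then $\|w_1\|\le K^{-1}\|g\|_{L^2(B_{7/2})}$. Apply Lemma 5.4 to $w-w_1$, and add $[\nabla w_1]_\ell$ to the resulting $X$.

In both cases the hypotheses of Lemma 5.3 hold, with $C_3$ independent of $\Lambda$ and $\eta=C(\log\Lambda)^{-1/4}$. Fix $\Lambda$ so that $\eta<\eta_0$. The inverse inequality $|\nabla w|\le C\Lambda^2U$ and Jensen's inequality turn the conclusion of Lemma 5.3 into (3.5).

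For $h=0$, use the same reflection and splitting, with $U=|\nabla w|$ and $\Gamma=|g|$. Take $X=|\nabla w_1|$ and $Y=|\nabla(w-w_1)|$, and apply Lemma 5.2 directly. ∎

## 6. Applications to a model problem: the limits of the estimates

Throughout this section,

$$\Omega=(-1,1)^2,\quad\Omega_1=\Omega\cap\{x_1>0\},\quad\Omega_2=\Omega\cap\{x_1<\tfrac12\},\quad V_0=\{0\},\quad f=0 .$$

The meshes consist of squares of side $\epsilon$, with $1/(2\epsilon)$ an integer, cut by parallel diagonals. Conditions (A1)–(A4) and (R) hold with $\delta=1/4$. In each example the solution is $u=0$.

Let $v_\epsilon$ be $\epsilon$ times the nodal basis function at the origin on the mesh of side $\epsilon$. Then $\|v_\epsilon\|=2\epsilon$ and $|\nabla v_\epsilon|\in\{0,1,\sqrt2\}$.

For $|\nu|\le1$, put

$$\Psi_\nu(\xi)=(\nu\cdot\xi)\frac{|\xi|^2}{1+|\xi|^2},\qquad b_\nu=\nabla\Psi_\nu .$$

The second and third derivatives of $\Psi_\nu$ are uniformly bounded, and $\Psi_\nu''(0)=0$. Differentiation gives

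$$|b_\nu(\xi)|\le3|\xi|^2,\qquad b_\nu(\xi)\cdot\nu\ge\frac{|\xi|^2}{1+|\xi|^2}\quad\text{if }|\nu|=1. \tag{6.1}$$

The function $w=T_1v_\epsilon$ has $\|w\|\le C\epsilon$, and its trace on $x_1=0$ is $(\epsilon-|x_2|)_+$. The trace and Poincaré inequalities in $W^{1,1}$ give $\int_{B_\epsilon\cap\Omega_1}|\nabla w|\ge c\epsilon^2$. Since $\int_{B_\epsilon}(1+|\nabla w|^2)\le C\epsilon^2$, the Cauchy–Schwarz inequality yields

$$\int_{B_\epsilon\cap\Omega_1}\frac{|\nabla w|^2}{1+|\nabla w|^2}\,dx\ge c\epsilon^2. \tag{6.2}$$

This holds both on the mesh of side $\epsilon$ and for $h=0$.

### 6.1. Optimality of the exponent

**Theorem 6.1.** *Let $0<K<L$ and $\theta>\sqrt{K/L}$. There is a density satisfying (2.2) for which neither (3.1) nor Theorem 4.1(b) holds with exponent $\theta$ and constants independent of $h$. Both also fail for $h=0$.*

*Proof.* Either statement implies

$$\|Sv-S'(0)v\|\le C\|v\|^{1+\theta}\qquad\text{for }\|v\|<c. \tag{6.3}$$

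For (3.1), this is Taylor's formula. For (4.2), use (4.4) to write

$$\frac d{dt}\frac{S(tv)}t=-t^{-2}\big(I-S'(tv)\big)N(tv), \tag{6.4}$$

and integrate over $0<t<1$, noting that $\|S'\|\le C$.

By Céa's lemma for strongly monotone problems, the discrete maps $T_i$ and $Q_i^A$ converge to the continuous ones along convergent arguments as $h\to0$. So if (6.3) held uniformly in $h$, it would hold for $h=0$. It suffices to disprove it in that case.

Choose $\gamma$ with $\sqrt{K/L}<\gamma<\min(\theta,1)$, and choose $\mu$ with $K<\mu\gamma^2<\mu<L$. Use polar coordinates $(r,\varphi)$ in which $x_1>0$ corresponds to $0<\varphi<\pi$. Take Meyers' coefficient [17],

$$A=\mu\,(e_r\otimes e_r+\gamma^2e_\varphi\otimes e_\varphi).$$

Let $\omega\ge0$ be a nonzero smooth function supported in $\Omega\setminus\bar\Omega_2$. Let $\psi\in H_0^1(\Omega_1)$ solve $-\nabla\cdot(A\nabla\psi)=\omega$. Then $\psi>0$ in $\Omega_1$. For $r<1/2$, separation of variables gives

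$$\psi=\sum_{k\ge1}a_kr^{k\gamma}\sin k\varphi ,$$

and positivity gives $a_1>0$. Hence $|\nabla\psi|\ge cr^{\gamma-1}$ in $\Omega_1$ for small $r$.

Put $\nu(x)=\nabla\psi/|\nabla\psi|$ at points of $\Omega_1$ where $\nabla\psi\ne0$, and $\nu=0$ elsewhere. Define

$$\Phi(x,\xi)=\tfrac12A(x)\xi\cdot\xi+\eta\,\Psi_{\nu(x)}(\xi).$$

For a small fixed $\eta>0$, this satisfies (2.2), and $\Phi''(x,0)=A$.

Let $w=T_1v_\epsilon$ and $z=Q_1^Av_\epsilon$. Outside $\Omega_2$ we have $Sv_\epsilon=w$ and $S'(0)v_\epsilon=z$. Since $z-w\in V_1$, the equations for $\psi$, $z$ and $w$ give

$$(\omega,S'(0)v_\epsilon-Sv_\epsilon)=(A\nabla\psi,\nabla(z-w))=\eta\,(b_\nu(\nabla w),\nabla\psi).$$

By (6.1), the last integrand is nonnegative. By (6.2), the integral is at least $c\epsilon^{\gamma-1}\epsilon^2$. Thus

$$\|Sv_\epsilon-S'(0)v_\epsilon\|\ge c\|v_\epsilon\|^{1+\gamma}$$

for all small $\epsilon$. As $\gamma<\theta$, this contradicts (6.3). ∎

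### 6.2. The additive algorithm and Newton's method without decomposition

**Example 6.2.** The additive method of [12] is the map

$$S_av=v+\alpha_1(T_1v-v)+\alpha_2(T_2v-v),\qquad\alpha_i>0 .$$

Take $\Phi=\frac12|\xi|^2+\eta\Psi_{e_1}(\xi)$ with $\eta>0$ small and fixed. We show that, on the mesh of side $\epsilon$ and for all small $\epsilon$,

$$\|S_av_\epsilon-S_a'(0)v_\epsilon\|\ge c\|v_\epsilon\|. \tag{6.5}$$

Since $v_\epsilon\in V_2$, the vector on the left is $\alpha_1(w-z)$, where $w=T_1v_\epsilon$ and $z=Q_1^Iv_\epsilon$.

Fix an integer $J$. The annuli $B_{3R}\setminus B_{R/2}$ with $R=8^k\epsilon$, $1\le k\le J$, are disjoint. On one of them, $\int|\nabla w|^2\le C\epsilon^2/J$. For this $R$, put

$$\psi=I_h\big(\max(x_1,0)\,\chi(x/R)\big),$$

where $\chi$ is a cut-off equal to 1 on $B_1$ and supported in $B_2$. For small $\epsilon$, we have $\psi\in V_1$. Also $|\nabla\psi|\le C$, $\nabla\psi=e_1$ on $B_{R/2}\cap\Omega_1$, and $\psi=0$ outside $B_{3R}$. By (6.1) and (6.2),

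$$(\nabla(z-w),\nabla\psi)=\eta\,(b_{e_1}(\nabla w),\nabla\psi)\ge\eta\,(c-C/J)\,\epsilon^2 .$$

Choose $J$ so that $C/J\le c/2$. Since $\|\psi\|\le C8^J\epsilon$, (6.5) follows.

Thus $S_a'$ changes by a fixed amount within distance $2\epsilon$ of the solution. By (6.4), Newton's method for $v-S_av=0$ satisfies no mesh independent estimate of the form (4.2), for any $\theta>0$.

**Example 6.3.** Choose $\Phi(\xi)=\int_0^{|\xi|}\alpha(t)\,dt$, where $\alpha$ is smooth, $\alpha'>0$, $\alpha$ is a multiple of $t$ near 0 and near infinity, and $\alpha(t)=\sqrt t$ on $[1,\sqrt2]$. Then (2.2) holds for some $K,L,M$.

For $|\xi|\in\{0,1,\sqrt2\}$ we have $\Phi''(\xi)\xi=\frac12\nabla\Phi(\xi)$. The Newton correction for $F'(v)=0$ at $\pm v_\epsilon$ is therefore $\mp2v_\epsilon$. Undamped Newton iteration cycles between $v_\epsilon$ and $-v_\epsilon$, at distance $\sqrt2\,h$ from the solution. For the same problem, Theorem 4.1(b) gives superlinear convergence of $N$ in a ball that is independent of $h$.

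## 7. Conclusion

For energies satisfying (2.2), a complete overlapping sweep is smoother than the equation it solves. This gives a precise form to the advice in [12] to decompose before linearising: the energy ball of superlinear convergence has radius proportional to $\delta^{d/2}$ instead of $h^{d/2}$. For rectangles in the plane, the worst case mesh independent order has the threshold $1+\sqrt{K/L}$.

The estimates count outer steps, with exact subspace and Newton solves. They do not cover the degenerate $s$-Laplacian. The endpoint $\theta=\sqrt{K/L}$ and the optimal exponent for $d\ge3$ are not decided here.
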